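# When Is Kerckhoffs's Principle True? A Characterization of Obscurity in Large Vulnerability Races

Claude

*Autonomous unpublished manuscript*

## Abstract

Does hiding how a system works make it more likely that an attacker finds its flaw first? Anderson argued that, ideally, it makes no difference. Park and Park showed that a system with an entry cost fares worse than a neighbor that is free to examine. We determine what obscuring a *given* system does, for general costs of search.

We study a race among a continuum of hackers in which those with higher skill-weighted motivation are more often malicious. Obscurity is any price list for the understanding that multiplies search effort. If some hacker eventually finds the flaw, we prove that no such obscurity lowers the probability of a breach. Conversely, every change in search costs that never lowers this probability, for any such population and prize, is equivalent to a price list for a multiplier of effort.

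With many systems whose flaws are eventually found, full transparency minimizes the value-weighted breach probability, although vendors can be trapped in an all-closed equilibrium. Under a tail condition on motivations, transparency remains optimal up to a vanishing error in large finite populations, uniformly over all costs for which effort is capped and full effort and access have bounded price.

## 1 Introduction

> "… the enemy knows the system being used." [20]

Designers have long been told not to rely on the secrecy of a design [15]. Practitioners often go further and say that such secrecy does harm. Two formal arguments address this stronger claim, and they disagree.

Anderson [1] models closing a system as slowing every tester by a common factor. Attack and defense suffer equally, so open and closed systems are equivalent. Park and Park [19] model closing a system as charging an entry cost. The hackers willing to pay are disproportionately malicious, so a closed system is breached more often than a free one beside it.

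Neither argument answers a vendor's question in general. Obscurity comes in degrees: a researcher can probe a black box, decompile a binary, or buy the source. Researchers also choose how hard to search, and searching costs something even when the design is public. Finally, comparing two coexisting systems does not say what would have happened had the closed one been open. A closed system might merely draw attackers away from its neighbors and leave total harm unchanged.

*Our contributions.* We let a hacker choose effort $e$ at cost $c(e)$ and understanding $a\in[0,1]$ at cost $d(a)$, and search at a speed proportional to $ae$. Neither cost need be convex or smooth. Our assumption on ethics, *alignment*, is that hackers with a higher product of skill and motivation are more often malicious. The first three results concern a continuum of hackers.

1. **The principle (Theorem 1).** If the flaw is eventually found by a hacker, every price list $d$ weakly raises the breach probability, whatever $c$ is. Anderson's uniform slowdown is a case of equality. If the flaw can also disappear first, obscurity may help, but never more than a uniform slowdown with the same discovery probability.
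2. **Its converse (Theorem 2).** These are the only changes of search cost that hurt good hackers in every aligned population, for every prize and rate of disappearance. If the flaw is always found, the same holds with multipliers above one allowed. The multiplicative form is therefore forced by the principle.
3. **Ecosystems (Theorem 3).** With many systems whose flaws are always found, making all of them open minimizes the value-weighted breach probability. No coalition of vendors gains by closing. Yet all-closed can also be a strict equilibrium that is worse for every vendor (Proposition 1).
4. **Finite populations (Theorem 4).** In the Poisson framework of [19], transparency is optimal up to an error that vanishes as the population grows. This needs capped effort, bounded prices of full effort and access, and a tail condition. The error is uniform over cost functions and equilibria.

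*Roadmap.* Section 2 covers related work. Section 3 describes the models and Section 4 gives preliminaries. Section 5 treats one system, Section 6 many systems, and Section 7 finite populations. Section 8 discusses consequences and limits.

## 2 Related Work

The closest work is Park and Park [19]. We take from it the good and bad hats, the contest rule, the security criterion, and the idea that obscurity selects adversely. In their model effort is fixed, open systems are free, and closed systems charge one fee. Their theorems compare systems within one equilibrium, whereas our main results compare the equilibria with and without obscurity. Alignment is stronger than their stochastic dominance assumption, so our results do not imply their strict inequalities under that assumption.

Anderson [1] derives his equivalence from reliability growth theory and discusses asymmetries that can break it. Strategic vulnerability search has been studied for bug bounties [10, 11]. Recent work on AI considers a capability shared by attackers and defenders [9] and access reserved for selected defenders [17].

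Contests with several inputs are studied in [2, 8]. The intuition behind Theorem 1 is the Le Chatelier principle, that an extra adjustable input makes supply more elastic [6, 16]. It is also close to Sutton's observation that endogenous sunk costs concentrate markets [21]. Theorem 2 follows the pattern of Blackwell's comparison of experiments [4]: being worse in every environment is equivalent to being a particular transformation of the original. Azrieli and Chambers [3] rank the noise in large contests by its effect on who wins. We know of no earlier characterization of this kind for search costs.

## 3 Overview of Our Models

*The Players.* A hat is good ($\mathsf G$) or bad ($\mathsf B$), and has a skill weight $w>0$ and a motivation $z>0$. Winning a system of value $V$, that is, finding its flaw first, pays $zV$. A win by a bad hat is a *breach*. We call $y=wz$ the hat's *drive*.

A *population* is summarized by a finite, nonzero, atomless measure $Q$ on $(0,\infty)$ and a function $g$. Here $Q(A)$ is the total skill weight of hats with drive in $A$, and $g(y)\in[0,1]$ is the fraction of the weight at $y$ that belongs to good hats. The population is **aligned** if $g$ is nonincreasing.

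*When Is a Population Aligned?* Suppose that skill is independent of ethics and motivation, and that the ratio $h_{\mathsf B}/h_{\mathsf G}$ of motivation densities is nondecreasing. This ratio condition holds in the report-or-exploit model and the numerical examples of [19]. The population is then aligned if $w$ is constant or $\log w$ has a log-concave density. The reason is that convolution with a log-concave density preserves the likelihood ratio order [13], and weighting by $w$ preserves log-concavity.

*Search and Obscurity.* A **technology** is a lower semicontinuous cost $c:[0,\infty)\to[0,\infty]$ that is finite at some $e>0$, with $c(0)=0$ and $c(e)/e\to\infty$. Fixed costs, discrete effort levels and capacity limits are all allowed.

A **barrier** is a lower semicontinuous cost $d:[0,1]\to[0,\infty]$ that is finite at some $a>0$, with $d(0)=0$. A hat who chooses effort $e$ and understanding $a$ pays $c(e)+d(a)$ and enters the contest with weight $wae$.

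A system is **open** if $d\equiv0$ and **closed** if $d(a)>0$ for all $a>0$. A barrier need not be either. The two earlier models are special cases:

- Park and Park's model has $c=0$ on $[0,1]$, $c=\infty$ beyond, and $d(a)=k$ for $a>0$.
- Anderson's **uniform slowdown** by $\alpha\in[0,1]$ has $d=0$ on $[0,\alpha]$ and $d=\infty$ beyond. We also allow $\alpha=0$, meaning that nobody can search.

*The Race.* Hats win with probability proportional to their weights. A weight $\rho\ge0$ stands for the flaw disappearing before any hat finds it, for example through in-house testing. In [19], $\rho=0$.

Let $W$ be the total weight, including $\rho$, and call $p=V/W$ the system's **rate**. With a continuum of hats, each takes $p$ as given and maximizes
$$
y\,p\,ae-c(e)-d(a).
$$
In *equilibrium*, these choices generate the rate $p\in(0,\infty)$. Section 7 drops the assumption that hats are individually negligible.

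## 4 Notation and Preliminaries

The *value function* of a technology is
$$
\pi(q)=\max_{e\ge0}\{qe-c(e)\},\qquad q\ge0 .
$$
It is finite, convex and nondecreasing, with $\pi(0)=0$. Its right derivative $S$ is nondecreasing, right-continuous and eventually positive. For all but countably many $q$, the unique optimal effort is $S(q)$. Since $Q$ is atomless, continuum outcomes depend on $c$ only through $\pi$.

We assume $\int S(yp)\,dQ(y)<\infty$ for every $p$ and each technology under discussion. This holds if effort is capped or $Q$ has bounded support.

We say that a technology $\hat c$ **obscures** $c$ if, for some barrier $d$,
$$
\hat\pi(q)=\max_{a}\{\pi(qa)-d(a)\}\qquad\text{for all }q\ge0. \tag{1}
$$
The right side is the value function of $c$ behind $d$, that is, of the technology $x\mapsto\min\{c(e)+d(a):ae=x\}$. We say that $\hat c$ obscures $c$ **in the wide sense** if (1) holds with $a$ ranging over $[0,\infty)$, for some $d:[0,\infty)\to[0,\infty]$.

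**Lemma 1 (single crossing).** *Let $U(y)=\sup_i\{\pi(yr_i)-D_i\}$ be finite for $y>0$, where $r_i,D_i\ge0$. Let $s$ be the right derivative of this convex function. For every $p\ge0$ there is $y_0\in[0,\infty]$ such that*
$$
s(y)\le pS(yp)\ \text{ for }y<y_0,\qquad s(y)\ge pS(yp)\ \text{ for }y>y_0 .
$$
*If every $r_i\le p$, we can take $y_0=\infty$. If $\int s\,dQ\le\int pS(yp)\,dQ$, the same inequality holds for the integrals over every interval $(0,t]$.*

*Proof.* The function $y\mapsto\pi(yr_i)-D_i-\pi(yp)$ has right derivative $r_iS(yr_i)-pS(yp)$. It is therefore nonincreasing if $r_i\le p$ and nondecreasing if $r_i>p$. Taking suprema over the two groups gives
$$
U(y)-\pi(yp)=\max\{f_1(y),f_2(y)\},
$$
with $f_1$ nonincreasing and $f_2$ nondecreasing. (An empty supremum is $-\infty$.) Let $y_0=\inf\{y:f_2(y)\ge f_1(y)\}$. The difference is nonincreasing before $y_0$ and nondecreasing after it, which proves the first two claims.

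For the last claim, integrate directly if $t\le y_0$. If $t>y_0$, subtract the reverse inequality on $(t,\infty)$ from the inequality between the totals. ∎

The last step is the classical cut criterion [14].

Let $M(t)$ be the probability that the winner is a hat of drive at most $t$. Write
$$
\mathsf{Win}=M(\infty),\qquad \mathsf{Win}^{\mathsf G}=\int g\,dM,\qquad \mathsf{Win}^{\mathsf B}=\mathsf{Win}-\mathsf{Win}^{\mathsf G}.
$$
For an aligned population, let $\nu=-dg$, a measure of mass at most one on $(0,\infty)$. Since $M$ is continuous, Fubini's theorem gives
$$
\int g\,dM=g(\infty)M(\infty)+\int M\,d\nu. \tag{2}
$$
The **displacement** between two outcomes is
$$
\Delta(M,\hat M)=\int|M-\hat M|\,d\nu .
$$
If $g$ is strictly decreasing, it vanishes only when $M=\hat M$.

## 5 Simple Model: One System

With one system and technology $c$, the equilibrium rate solves
$$
p\Big(\rho+\int S(yp)\,dQ(y)\Big)=V. \tag{3}
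$$
The left side is continuous, runs from $0$ to $\infty$, and is strictly increasing where positive. So $p$ exists and is unique. With $s(y)=pS(yp)$,
$$
M(t)=\frac1V\int_{(0,t]}s\,dQ,\qquad \mathsf{Win}=1-\frac{\rho p}{V}.
$$
A circumflex marks the same quantities under $\hat c$.

**Theorem 1.** *Let the population be aligned and let $\hat c$ obscure $c$.*

*(a) For every $\rho\ge0$, we have $\hat M\le M$ and $\widehat{\mathsf{Win}}{}^{\mathsf G}\le\mathsf{Win}^{\mathsf G}$. Almost every hat who buys full understanding wins at least as often as under openness.*

*(b) If $\rho=0$, then*
$$
\widehat{\mathsf{Win}}{}^{\mathsf B}-\mathsf{Win}^{\mathsf B}=\Delta(M,\hat M)\ge0 .
$$
*This also holds if $\hat c$ obscures $c$ only in the wide sense.*

*(c) For every $\rho\ge0$, some uniform slowdown of $c$ has the same probability of discovery as $\hat c$ and a breach probability that is no higher.*

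*Proof.* (a) Lemma 1, applied to $\hat\pi$ with $p=1$, gives $\hat S\le S$. By (3), $\hat p\ge p$, and so $\widehat{\mathsf{Win}}\le\mathsf{Win}$. Now apply Lemma 1 to
$$
U(y)=\hat\pi(y\hat p)=\max_a\{\pi(y\hat pa)-d(a)\},
$$
whose right derivative is $\hat s$. It gives $\hat M\le M$, and (2) gives the claim about good hats. Almost every hat who chooses $a=1$ exerts effort $S(y\hat p)$, and $\hat pS(y\hat p)\ge pS(yp)$.

(b) Both totals equal one, so Lemma 1 gives $\hat M\le M$ without any bound on $a$. Apply (2).

(c) The function
$$
\alpha\mapsto\hat p\Big(\rho+\int\alpha S(y\alpha\hat p)\,dQ\Big)
$$
is continuous on $[0,1]$. It is at most $V$ at $0$, and at least $V$ at $1$ because $\hat S\le S$. Choose $\alpha$ where it equals $V$. The slowdown by $\alpha$ then has rate $\hat p$, and hence the same discovery probability as $\hat c$. Lemma 1, with $\alpha\hat p$ in place of $p$, shows that $\hat M$ lies below the slowdown's distribution function. Apply (2). ∎

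If $\rho=0$, a slowdown by $\alpha>0$ changes the rate to $p/\alpha$ and leaves $s$ unchanged. This is Anderson's equivalence. When $g$ is strictly decreasing, part (b) says that a barrier either has no effect on the distribution of the winner's drive or strictly raises the breach probability.

One might suspect that Theorem 1 rests on our decision to let understanding multiply effort. The next theorem starts from two arbitrary technologies and recovers that structure from the outcomes.

**Theorem 2.** *Let $c$ and $\hat c$ be any technologies.*

*(a) $\widehat{\mathsf{Win}}{}^{\mathsf B}\ge\mathsf{Win}^{\mathsf B}$ for $\rho=0$, every $V$, and every aligned population if and only if $\hat c$ obscures $c$ in the wide sense.*

*(b) $\widehat{\mathsf{Win}}{}^{\mathsf G}\le\mathsf{Win}^{\mathsf G}$ for every $\rho\ge0$, every $V$, and every aligned population if and only if $\hat c$ obscures $c$.*

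*Proof.* Theorem 1 gives sufficiency in both parts.

*Necessity in (a).* Define
$$
d(a)=\sup_{q\ge0}\{\pi(qa)-\hat\pi(q)\}.
$$
This function is nonnegative and lower semicontinuous, with $d(0)=0$. By construction $\hat\pi(q)\ge\pi(qa)-d(a)$ for all $q$ and $a$. Given $q_0$, we must find $a$ that attains equality at $q_0$. If $\hat\pi(q_0)=0$, take $a=0$.

Otherwise set $V=\hat S(q_0)>0$ and
$$
a=\inf\{p>0:\ pS(q_0p)\ge V\}\in(0,\infty). \tag{4}
$$
Then $pS(q_0p)$ is below $V$ for $p<a$ and above $V$ for $p>a$. Likewise $p\hat S(q_0p)$ is below $V$ for $p<1$ and above $V$ for $p>1$.

Fix a positive $q\ne q_0$ such that $\hat S$ is continuous at $q$ and $S$ is continuous at $qa$. This excludes countably many $q$. Let $Q_n$ spread mass $1$ uniformly on $[q_0,q_0+1/n]$ and mass $1/n$ uniformly on $[q,q+1/n]$. For large $n$ the intervals are disjoint. Make the hats in the lower interval good and those in the upper interval bad. This population is aligned.

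For each $p$, right-continuity gives $p\int S(yp)\,dQ_n\to pS(q_0p)$, and similarly for $\hat S$. By (3), the equilibrium rates satisfy $p_n\to a$ and $\hat p_n\to1$. So the winning probability of the small group, multiplied by $nV$, tends to $aS(qa)$ under $c$ and to $\hat S(q)$ under $\hat c$.

If $q>q_0$, the small group consists of the bad hats, and the hypothesis gives $aS(qa)\le\hat S(q)$. If $q<q_0$, it consists of the good hats, and the hypothesis gives $aS(qa)\ge\hat S(q)$.

Thus the locally Lipschitz function $q\mapsto\pi(qa)-\hat\pi(q)$ has nonnegative derivative almost everywhere before $q_0$, and nonpositive derivative almost everywhere after it. It is maximized at $q_0$. Hence $d(a)=\pi(q_0a)-\hat\pi(q_0)$, as required.

*Necessity in (b).* The case $\rho=0$ is the hypothesis of (a), so it remains to show that (4) gives $a\le1$. Take $\rho=1$, a prize of $1$, and only good hats, with mass $1/n$ uniform on $[q,q+1/n]$. Both rates tend to $1$. The hypothesis gives $\hat S(q)\le S(q)$ at common continuity points, and hence everywhere by right-continuity. In particular $S(q_0)\ge\hat S(q_0)$, so $a\le1$ in (4). The restriction of $d$ to $[0,1]$ is the required barrier. ∎

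**Remark 1 (Some obstacles help).** Not everything that makes search harder is obscurity. Let $\rho=0$, let $c$ be convex, and cap each hat's effort at $\bar e>0$. The rate becomes some $p'\ge p$, and $s$ becomes
$$
s'(y)=\min\{p'S(yp'),\,p'\bar e\}.
$$
Then $s(y)>s'(y)$ exactly when $s(y)>p'\bar e$. The cut criterion and (2) show that the cap weakly *lowers* the breach probability in every aligned population. Per-person rate limits and secrecy therefore push in opposite directions.

## 6 Generalized Model I: Many Systems

Now there are finitely many systems $\mathcal T$, with values $V_{\mathcal T}$ and barriers $d_{\mathcal T}$. They share a technology $c$, and $\rho=0$. Each hat targets at most one system and may randomize. Put $V=\sum_{\mathcal T}V_{\mathcal T}$.

Given rates $p=(p_{\mathcal T})$, a hat of drive $y$ obtains
$$
U(y;p)=\max_{\mathcal T,\,a}\{\pi(yp_{\mathcal T}a)-d_{\mathcal T}(a)\}. \tag{5}
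$$
For any optimal choice, $p_{\mathcal T}ae$ is a subgradient of $U$ in $y$. It therefore equals the right derivative $s(y)$ for $Q$-almost every $y$. Hence $M(t)=V^{-1}\int_{(0,t]}s\,dQ$ is the value-weighted distribution of the winners' drives. We measure total harm by
$$
\mathsf{BadWin}=\frac1V\sum_{\mathcal T}V_{\mathcal T}\mathsf{Win}^{\mathsf B}_{\mathcal T}=\int(1-g)\,dM .
$$
Appendix A shows that an equilibrium exists and that the rates, and hence $M$, are unique.

The **transparent** ecosystem has the same values and technology, with every system open. Every system must attract some effort, so all have the same rate $p_0$. Its outcomes $M_0$ and $\mathsf{BadWin}_0$ are those of one open system of value $V$.

In the **vendors' game**, each vendor chooses from a finite menu consisting of the open barrier and some closed barriers. Each minimizes its own breach probability. For each profile of choices, we fix an equilibrium in which hats divide among systems with the same barrier in proportion to their values. One exists, by merging those systems.

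**Theorem 3.** *Let the population be aligned.*

*(a) For every profile of barriers,*
$$
\mathsf{BadWin}-\mathsf{BadWin}_0=\Delta(M_0,M)\ge0 .
$$

*(b) In every equilibrium, $\mathsf{Win}^{\mathsf B}_{\mathcal O}\le\mathsf{Win}^{\mathsf B}_{\mathcal C}$ for every open $\mathcal O$ and closed $\mathcal C$.*

*(c) All-open is a strong equilibrium of the vendors' game: no coalition can make all its members strictly safer.*

*(d) Suppose that $g$ is strictly decreasing, $Q$ has full support, and $S(q)$ is proportional to $q^\tau$ for some $\tau\ge0$. Then all-open is the only Nash equilibrium of the vendors' game, even in mixed strategies.*

The condition on $S$ in (d) covers costs $ke^n$ with $n>1$, and the free, capped effort of [19].

*Proof.* (a) Apply Lemma 1 to (5) with comparison rate $p_0$. Both totals equal $V$, so $M\le M_0$. Apply (2).

(b) Suppose that targeting $\mathcal C$ with $a>0$ is optimal at drive $y$, and put $r=p_{\mathcal C}a$. Then
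$$
\pi(yr)-\pi(yp_{\mathcal O})\ge d_{\mathcal C}(a)>0 .
$$
So $r>p_{\mathcal O}$ and $S(yr)>0$. The left side is therefore strictly increasing in the drive from $y$ onward, and no hat of higher drive works on $\mathcal O$.

Hence some $\bar y\in(0,\infty)$ lies weakly above the drives that win $\mathcal O$ and weakly below those that win $\mathcal C$. Alignment gives
$$
\mathsf{Win}^{\mathsf B}_{\mathcal O}\le1-g(\bar y)\le\mathsf{Win}^{\mathsf B}_{\mathcal C}.
$$

(c) Under all-open, every vendor has breach probability $\mathsf{BadWin}_0$. Suppose that some vendors close. By (b), the value-weighted mean of their breach probabilities is at least $\mathsf{BadWin}$. By (a), this is at least $\mathsf{BadWin}_0$. So one of them is not strictly safer.

(d) In any profile, the argument in (b) shows that the open systems receive exactly the hats below some cutoff, possibly infinite. The drive of an open system's winner then has density proportional to $y^\tau$ with respect to $Q$, truncated at the cutoff. Under transparency it has the same density without truncation. So opening guarantees a breach probability of at most $\mathsf{BadWin}_0$, whatever the other vendors do. Every mixed equilibrium therefore satisfies
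$$
\mathbb E[\mathsf{BadWin}]\le\mathsf{BadWin}_0 .
$$

By (a), it suffices to show that $\Delta(M_0,M)>0$ whenever some system is closed. Suppose instead that $M=M_0$. Then $s(y)=p_0S(yp_0)$ on a dense set. Since $s$ is monotone and $S$ is continuous, this holds for all $y>0$. Since $U(0+;p)=0$, we get $U(y;p)=\pi(yp_0)$.

The closed system $\mathcal C$ attracts some hat $y$, who chooses $a>0$. With $r=p_{\mathcal C}a$ we have $rS(yr)=s(y)=p_0S(yp_0)$, so $r=p_0$. But then $U(y;p)=\pi(yp_0)-d_{\mathcal C}(a)<\pi(yp_0)$, a contradiction. ∎

Without the assumptions in (d), obscurity can persist among vendors who care only about breaches.

**Proposition 1 (An obscurity trap).** *There are two identical systems and an aligned population for which all-open and all-closed are both strict equilibria of the vendors' game, and all-closed is strictly worse for both vendors.*

*Proof.* Each system has value $100$. The available efforts are $0,1,5$, with costs $0,0,3.95$. The closed barrier charges $1$ for every $a>0$. Four groups of hats have drives $\frac12,1,2,4$ and weights $1,1,20,19$. The first two groups are good. In each of the last two, one fifth of the weight is bad.

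A hat with full understanding prefers effort $5$ to effort $1$ exactly when $yp>0.9875$. The equilibria among hats are as follows.

| Profile | Efforts of the four groups | Rates | Breach probability × 5 |
|---|---|---|---|
| Both open | $1,5,5,5$ | $200/201$ | $195/201$ |
| Both closed | $0,5,5,5$ | $1$ | $195/200$ |
| One of each | $1,1,5$ on $\mathcal O$; $5$ on $\mathcal C$ | $p_{\mathcal O}=100/102$, $p_{\mathcal C}=100/95$ | $100/102$ on $\mathcal O$; $1$ on $\mathcal C$ |

In the second row, the first group cannot cover the fee and the second earns $0.05$. In the third row, the second group earns about $0.98$ on $\mathcal O$ and would earn about $0.31$ on $\mathcal C$. Before the fee, choosing $\mathcal C$ gains about $0.72$ for the third group and $1.44$ for the fourth.

These comparisons are strict. They survive spreading each group over a short interval, which makes $Q$ atomless without changing the rates. The result follows from $195/201<195/200<100/102<1$. ∎

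The trap works through crowding. A vendor who opens alone draws so much effort that its rate falls, and its good hats cut back.

## 7 Generalized Model II: Finitely Many Hats

We now use the population model of [19]. The number of hats is Poisson with mean $\lambda$ [18], and types are private and i.i.d. We make three assumptions on types.

- Skill $w\in[1,\gamma]$ is independent of ethics and motivation.
- Motivation $z$ has a density and unbounded support, and $\Pr[\mathsf G\mid z]$ converges as $z\to\infty$.
- The population, with $Q(A)=\mathbb E[w;\,wz\in A]$, is aligned.

Each system may have its own $\rho_{\mathcal T}$. A hat who places weight $x=wae>0$ on $\mathcal T$ wins it with probability $\mathbb E[x/(x+W_{\mathcal T})]$. Here $W_{\mathcal T}$ is $\rho_{\mathcal T}$ plus the random weight of the other hats on $\mathcal T$. Equilibrium means symmetric Bayesian equilibrium.

As before, $M$ and $\mathsf{BadWin}$ are value-weighted averages across systems. They are unconditional, so a system that nobody wins counts as unbreached.

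Call an ecosystem **$K$-bounded** if it has at most $K$ systems, effort is capped at $1$, and
$$
V_{\mathcal T}\in[1/K,K],\qquad\rho_{\mathcal T}\le K,\qquad c(1)\le K,\qquad d_{\mathcal T}(1)\le K .
$$
The last condition says that the secret can be bought. Every ecosystem in [19] is $K$-bounded for some $K$.

**Theorem 4.** *Fix a type distribution as above and $K\ge1$.*

*(a) For every $\eta>0$ there is $\lambda_*$ with the following property. For every $\lambda\ge\lambda_*$, every $K$-bounded ecosystem, every equilibrium of it, and every equilibrium of its transparent version,*
$$
\big|\,\mathsf{BadWin}-\mathsf{BadWin}_0-\Delta(M_0,M)\,\big|\le\eta .
$$
*In particular, $\mathsf{BadWin}\ge\mathsf{BadWin}_0-\eta$.*

*(b) Fix a $K$-bounded ecosystem and divide all its costs by $\lambda$. Along any sequence of equilibria with $\lambda\to\infty$, $\mathsf{BadWin}$ converges to its value in the model of Section 6 with the undivided costs.*

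The threshold in (a) does not depend on the cost functions, so they may vary with $\lambda$. Part (b) treats costs of the same order as a typical hat's expected prize. It shows that, for $K$-bounded ecosystems, a strict gap in Theorem 3(a) persists in large finite populations.

*Proof idea.* Every system attracts a large total weight, so payoffs are almost linear in a hat's own weight. Best replies can still jump, because costs are arbitrary. We avoid this difficulty by showing that most of the prize goes to hats whose winnings are approximate subgradients of (5). Lemma 1 then applies, with a slightly inflated comparison rate to absorb the error. The full proof is in Appendix B.

**Remark 2 (Existence).** Theorem 4 applies to whatever equilibria exist. They exist when hats can restrict attention to finitely many levels of effort and understanding, as in [19]. In that case the joint laws of type and action with the given type marginal form a convex, weakly compact set. The payoff from each action is continuous in the type and the law. So the best-reply correspondence has closed graph and nonempty convex values, and the Kakutani–Fan–Glicksberg theorem gives a fixed point.

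## 8 Discussion and Open Directions

*Why does obscurity look effective?* Vendors mostly observe what good hats report. By Theorem 1(a), obscuring a single system weakly reduces those reports. When $\rho=0$, every report that is lost becomes a breach.

*AI.* A tool that multiplies search productivity and is sold to all comers is a barrier in the wide sense. With $\rho=0$ and an aligned population, a free tool changes nothing and a priced tool weakly raises the breach probability.

For example, take equal skills and one fifth of hats bad. Let motivations be exponential with mean $2$ for bad hats and $1$ for good hats, as in [19]. With $c(e)=e^2/2$, winnings are proportional to $z$ and the breach probability is $1/3$. Now sell any multiplier $a\ge0$ at price $ka^4$. Then $\hat\pi(q)=q^4/(16k)$, winnings are proportional to $z^3$, and the breach probability is $2/3$ for every $k>0$.

*Limits.* All hats face the same costs in our models. Access granted only to vetted defenders, as in [17], is not covered. We weight a breach by the system's value to hackers, and other weights may favor decoys. Bounties large enough to reverse alignment would reverse the sign in Theorem 1(b). Explicit convergence rates in Theorem 4, and a description of the technologies that admit obscurity traps, remain open.

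## 9 Conclusion

In a race among a continuum of aligned hackers for a flaw that will be found, obscurity that slows everyone equally is neutral, and no price list for understanding lowers the risk of a breach. Priced multipliers of effort are exactly the changes in search cost that never lower this risk. Across many systems, transparency minimizes value-weighted harm, although vendors may need to coordinate to reach it.

## References

[1] R. Anderson. Open and closed systems are equivalent (that is, in an ideal world). In *Perspectives on Free and Open Source Software*, MIT Press, 2005.

[2] M. Arbatskaya and H. Mialon. Multi-activity contests. *Economic Theory* 43, 2010.

[3] Y. Azrieli and C. Chambers. Success functions in large contests. arXiv:2403.07152.

[4] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 1953.

[5] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

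[6] E. Dekel, J. Quah and L. Sinander. Comparative statics with adjustment costs and the Le Chatelier principle. arXiv:2206.00347.

[7] E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics* 30, 1959.

[8] G. Epstein and C. Hefeker. Lobbying contests with alternative instruments. *Economics of Governance* 4, 2003.

[9] S. Flanders. AIpocalypse now? Software adoption when AI accelerates vulnerability discovery. arXiv:2612.16331.

[10] E. Gal-Or, M. Z. Hydari and R. Telang. Merchants of vulnerabilities: how bug bounty programs benefit software vendors. arXiv:2404.17497.

[11] H. Gersbach et al. Artificial bugs for crowdsearch. arXiv:2403.09484.

[12] A. Ioffe and V. Tihomirov. *Theory of Extremal Problems*. North-Holland, 1979.

[13] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[14] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics* 13, 1963.

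[15] A. Kerckhoffs. La cryptographie militaire. *Journal des sciences militaires* 9, 1883.

[16] P. Milgrom and J. Roberts. The LeChatelier principle. *American Economic Review* 86, 1996.

[17] T. Mosk. Does frontier AI strengthen cyber defense? Evidence from Project Glasswing. arXiv:2611.06629.

[18] R. Myerson. Population uncertainty and Poisson games. *International Journal of Game Theory* 27, 1998.

[19] I.-U. Park and S. Park. The false allure of "security by obscurity": a game-theoretic approach. arXiv:2610.12858.

[20] C. Shannon. Communication theory of secrecy systems. *Bell System Technical Journal* 28, 1949.

[21] J. Sutton. *Sunk Costs and Market Structure*. MIT Press, 1991.

## Appendix A: Existence and Uniqueness of Rates

We use a convex potential in the style of Eisenberg and Gale [7]. For positive rate vectors, define
$$
\Psi(p)=\int\frac{U(y;p)}{y}\,dQ(y),\qquad \Phi(p)=\Psi(p)-\sum_{\mathcal T}V_{\mathcal T}\log p_{\mathcal T}.
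$$
With $\bar p=\max_{\mathcal T}p_{\mathcal T}$, we have $0\le U(y;p)/y\le\bar pS(y\bar p)$. So $\Psi$ is finite and convex, and $\Phi$ is strictly convex.

Each system offers some choice with $ae>0$ at finite cost. Integrating its payoff over a compact set of drives with positive mass gives $\Psi(p)\ge b\bar p-b'$ for constants $b,b'>0$. Hence $\Phi$ tends to infinity when any rate tends to zero or infinity. It has compact sublevel sets and a unique minimizer $p^*$.

We use two standard facts about finite convex functions on Euclidean space [12]. First, for a maximum of a compact, upper semicontinuous family of affine functions, the subdifferential is the convex hull of the active gradients. Second, the subdifferential of an integral consists of the integrals of measurable selections of subgradients.

For fixed $y$ and locally bounded $p$, optimal efforts are bounded, so both facts apply. They show that $\partial\Psi(p)$ is the set of total-weight vectors $(W_{\mathcal T})$ generated by mixed best replies to $p$. Thus $0\in\partial\Phi(p)$ exactly when some best replies give $W_{\mathcal T}=V_{\mathcal T}/p_{\mathcal T}$ for all $\mathcal T$. This is the equilibrium condition, so $p^*$ is the unique equilibrium rate vector. ∎

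## Appendix B: Proof of Theorem 4

Take any sequence $\lambda\to\infty$. For each term, take any $K$-bounded ecosystem, an equilibrium of it, and an equilibrium of its transparent version. For (a), it suffices to show that the expression in the theorem is $o(1)$. Steps 1–4 apply to both equilibria.

For a randomly drawn hat, let $R$ be the value of its target times its probability of winning, and let $C$ be its cost. Its payoff is $zR-C$. For an event $A$ concerning its type and action, put
$$
\mu(A)=\frac{\lambda}{V}\,\mathbb E[R;A].
$$
The Mecke formula [5, Theorem 4.1] says that the expectation of a sum over a Poisson population is $\lambda$ times the expected term of one independently added member. So $\mu(A)$ is the value-weighted probability that the winner satisfies $A$. In particular $\mu$ has mass at most one, $M(t)=\mu(y\le t)$, and $\mathsf{BadWin}=\mu(\mathsf B)$.

**Step 1: every system is crowded.** Let $n_{\mathcal T}=\mathbb E[W_{\mathcal T}]$. By Jensen's inequality, choosing $a=e=1$ on $\mathcal T$ pays at least
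$$
\frac{z}{K(1+n_{\mathcal T})}-2K .
$$
So every hat with $z\ge4K^2(1+n_{\mathcal T})$ has $R\ge1/(2K(1+n_{\mathcal T}))$. Since $\lambda\mathbb E[R]\le V\le K^2$,
$$
\lambda\Pr\big[z\ge4K^2(1+n_{\mathcal T})\big]\le2K^3(1+n_{\mathcal T}).
$$
Motivations are unbounded, so $\min_{\mathcal T}n_{\mathcal T}\to\infty$.

Taking the minimum over both equilibria, set
$$
\delta=\frac{\gamma+K}{\min_{\mathcal T}n_{\mathcal T}},\qquad\kappa=\delta^{1/4},\qquad\theta=\frac1{1-\kappa}.
$$
Then $\kappa\to0$, and we may assume $\kappa\le1/2$.

**Step 2: prizes are almost linear.** Put $p_{\mathcal T}=V_{\mathcal T}/n_{\mathcal T}$. For a choice of weight $x\le\gamma$ on $\mathcal T$, let $L=p_{\mathcal T}x$. Jensen's inequality gives, for every possible choice,
$$
R\ge\frac{V_{\mathcal T}\,x}{\gamma+n_{\mathcal T}}\ge(1-\delta)L. \tag{6}
$$
For the equilibrium choices,
$$
\lambda\mathbb E[L]=\sum_{\mathcal T}p_{\mathcal T}(n_{\mathcal T}-\rho_{\mathcal T})\ge(1-\delta)V.
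$$
Hence $M(\infty)\to1$, and the nonnegative variable $R-(1-\delta)L$ has mean at most $2\delta V/\lambda$.

Call a hat *typical* if $R\le(1+\kappa^2)L$. An atypical hat has $R-(1-\delta)L\ge\kappa^2R/2$. Therefore
$$
\mu(\text{atypical})\le4\delta/\kappa^2=4\kappa^2. \tag{7}
$$

**Step 3: prizes are approximate subgradients.** Let $U(y)=U(y;p)$ be as in (5), with right derivative $s$. Put $u=R/w$. Optimality and (6) give
$$
yu-C\ge U((1-\delta)y). \tag{8}
$$
By the definition of $U$, also $U(y')\ge y'L/w-C$ for every $y'>0$. So a typical hat satisfies
$$
U(y')-U((1-\delta)y)\ge u\Big(\frac{y'}{1+\kappa^2}-y\Big).
$$
Take $y'=b_\pm y$, where $b_\pm=(1+\kappa^2)(1\pm\kappa)$. The right side becomes $\pm\kappa yu$, and $y'-(1-\delta)y=\pm\kappa b_\pm y$. Convexity of $U$ gives
$$
b_-s(b_-y)\le u\le b_+s(b_+y).
$$
Since $1/\theta\le b_-\le b_+\le\theta$, every typical hat satisfies
$$
\theta^{-1}s(y/\theta)\le u\le\theta s(\theta y). \tag{9}
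$$
For every hat, typical or not, (8), convexity and $U\ge0$ give
$$
u\ge(\kappa-\delta)\,s(y/\theta)\ge\tfrac{\kappa}{2}\,s(y/\theta).
$$

Put $\sigma=\lambda s/V$. The last bound and (7) give $\mathbb E[w\sigma(y/\theta);\text{atypical}]\le8\kappa$. Combining this with (7) and (9), for every event $A$,
$$
\theta^{-1}\mathbb E[w\sigma(y/\theta);A]-8\kappa\ \le\ \mu(A)\ \le\ \theta\,\mathbb E[w\sigma(\theta y);A]+4\kappa^2. \tag{10}
$$

**Step 4: consequences of the two-sided bound.** Taking $A=\{y>2t\}$ in (10) gives $\sigma(t)\,Q((2t,\infty))\le10$. So the nondecreasing functions $\sigma$ are bounded on bounded intervals, uniformly along the sequence.

For fixed $t$ and any sequence $\beta\ge1$ tending to $1$, Fubini's theorem with respect to $d\sigma$ gives
$$
\int_{(0,t]}\big[\sigma(\beta y)-\sigma(y/\beta)\big]\,dQ\ \le\ \sigma(\beta t)\,\sup_{v>0}Q([v/\beta,\beta v])\ \to\ 0. \tag{11}
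$$
The limit holds because $Q$ is finite and atomless. By (10) and (11),
$$
\mu(A)=\mathbb E[w\sigma(y);A]+o(1)\quad\text{uniformly over }A\subseteq\{y\le t\}. \tag{12}
$$
In particular,
$$
M(t)=\int_{(0,t]}\sigma\,dQ+o(1),\qquad \mu(\mathsf G,\ y\le t)=\int_{(0,t]}g\,dM+o(1).
$$

Next consider large drives. For fixed $w$, the equilibrium payoff is convex in $z$, does not depend on ethics, and has $R$ as a subgradient. So $R$ is almost surely a function of $(w,z)$, and
$$
\mu(\mathsf G,\ y>t)=\frac\lambda V\,\mathbb E\big[R\,\Pr[\mathsf G\mid z];\ y>t\big].
$$
On this event $z>t/\gamma$. Also, $g(y)$ is an average of $\Pr[\mathsf G\mid z]$ over values $z\ge y/\gamma$. So for large $t$, both $\Pr[\mathsf G\mid z]$ and $g(y)$ are uniformly close on this event to their common limit $g(\infty)$.

Letting $\lambda\to\infty$ and then $t\to\infty$ gives $\mu(\mathsf G)=\int g\,dM+o(1)$. With (2) and $M(\infty)\to1$,
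$$
\mathsf{BadWin}=1-g(\infty)-\int M\,d\nu+o(1). \tag{13}
$$

**Step 5: proof of (a).** Mark the transparent equilibrium by a subscript $0$, and let $p_0$ be its largest rate. Then $U_0(y)=\pi(yp_0)$. Apply Lemma 1 to the other equilibrium's $U$, with comparison rate $\theta^2p_0$. It yields $y_0\in[0,\infty]$ such that
$$
\sigma(y)\le\theta^2\sigma_0(\theta^2y)\ \text{ for }y<y_0,\qquad \sigma(y)\ge\theta^2\sigma_0(\theta^2y)\ \text{ for }y>y_0 .
$$
Fix $t$. We claim that $M(t)\le M_0(t)+o(1)$, and split the sequence into two parts.

Suppose first that $\theta y_0\le t$. Then $\theta^{-1}\sigma(y/\theta)\ge\theta\sigma_0(\theta y)$ for all $y>t$. By (10), $\mu(y>t)\ge\mu_0(y>t)-o(1)$. Both total masses tend to one, so the claim follows.

Suppose instead that $\theta y_0>t$. By (11), (12) and local boundedness,
$$
M(t)=\int_{(0,t/\theta]}\sigma\,dQ+o(1)\le\int_{(0,t]}\theta^2\sigma_0(\theta^2y)\,dQ+o(1)=M_0(t)+o(1).
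$$

This proves the claim. Dominated convergence now gives $\int(M-M_0)^+d\nu\to0$. By (13),
$$
\mathsf{BadWin}-\mathsf{BadWin}_0=\int(M_0-M)\,d\nu+o(1)=\Delta(M_0,M)+o(1).
$$

**Step 6: proof of (b).** Let $\Psi$, $\Phi$ and $p^*$ be as in Appendix A for the undivided costs. Put $P=(1-\delta)\lambda p$. Multiplying (8) by $\lambda/z$ and taking expectations gives
$$
\Psi(P)\le V-\lambda\mathbb E[C/z].
$$
The last expectation is finite, because $C/z\le R$.

Now evaluate the equilibrium choices at rates $p^*$. A hat's expected weight on $\mathcal T$ is $(n_{\mathcal T}-\rho_{\mathcal T})/\lambda\ge(1-\delta)^2V_{\mathcal T}/P_{\mathcal T}$. Hence
$$
\Psi(p^*)\ge\sum_{\mathcal T}V_{\mathcal T}\frac{(1-\delta)^2p^*_{\mathcal T}}{P_{\mathcal T}}-\lambda\mathbb E[C/z].
$$
Subtracting and using $x-1\ge\log x$ gives
$$
\Phi(P)\le\Phi(p^*)-2V\log(1-\delta).
$$
By Appendix A, $P\to p^*$, and so $\lambda p\to p^*$.

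The convex functions $\lambda U$ therefore converge pointwise to the function (5) for the undivided costs at rates $p^*$. Their right derivatives $V\sigma$ converge outside a countable set. By (12) and bounded convergence, $M(t)$ tends to its continuum value for every $t$. Equation (13) and dominated convergence complete the proof. ∎
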